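# Contextual Procurement with Frozen Payments and Upfront Bids

Claude

*Autonomous unpublished manuscript*

## Abstract

We study repeated procurement from $n$ producers with private costs, whose values in $g$ contexts are learned over $T$ rounds. Payments may use only the outcomes of $M$ initial bid-independent rounds. Chen, Feng and Zhao introduced such frozen payments. They showed that $\widetilde O(\sqrt T)$ welfare regret forces a deviation gain of $\widetilde\Omega(T^{3/4})$ if producers can report after seeing the initial outcomes. We determine the tradeoff when bids are submitted upfront. With frozen unit prices in $[0,1]$ and a frozen fee of magnitude at most $B$, the optimal sum of regret and deviation gain is
$$M+\sqrt{ngT}+T\sqrt{\frac{ng}{M\min\{M/g,\ \log(B+T)\}}},$$
capped at $T$ and up to logarithmic factors. An exactly truthful mechanism attains it. In particular, exact truthfulness and $\widetilde O(\sqrt{ngT})$ regret are compatible with freezing after $\widetilde\Theta(\sqrt{gT})$ rounds, whatever the number of producers. The fees must then be exponentially large. With polynomially bounded fees, the $T^{3/4}$ barrier persists for upfront bids.

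## 1 Introduction

Long-running contracts are often settled on a small body of protected evidence. In the Trial of the Pyx, the English Crown held the master of the Mint to account for an entire coinage using a sample of coins locked away during production (Stigler 1977). A platform that buys compute or demand response has a similar reason to price its suppliers from an initial trial. Later measurements are more plentiful, but the suppliers' bids determine which of them are taken. How large must the trial be?

Chen, Feng and Zhao (2026), henceforth CFZ, formalize this arrangement in a contextual procurement auction. Their explore-then-commit mechanism (ETC) freezes both allocation and payments. It is exactly truthful, with regret $\widetilde O((ng)^{1/3}T^{2/3})$. Their frozen-payment UCB mechanism (F-UCB) freezes only payments. It has regret $\widetilde O(\sqrt{ngT})$ and, under a margin condition, deviation gain $\widetilde O(T^{3/4})$ for fixed $n,g$.

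Their matching lower bound lets a producer choose its report after seeing the trial. In the auction itself, bids are due before the first round, so only *expected* payments affect incentives. The expectation of a payment computed from $m$ binary observations is a polynomial of degree $m$ in the unknown means. A bounded polynomial of this degree can separate means at distance about $1/m$, whereas a test on $m$ observations needs distance $1/\sqrt m$. Pricing an allocation might therefore take only the square root of the data needed to find it. We show that this is so, and we determine its cost.

**Our contributions.** We add a one-time frozen fee to the frozen unit prices of CFZ and prove three results.

First, for Bernoulli outcomes and balanced contexts, a fee alone reduces the deviation gain of F-UCB to $1/T$. This needs no margin condition, and exploration grows only by a factor $\sqrt{\log T}$ (Theorem 1).

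Second, we construct an exactly truthful frozen mechanism for every exploration length and fee bound (Theorem 2). With unrestricted fees, it has regret $\widetilde O(\sqrt{ngT})$ after $\widetilde O(\sqrt{gT})$ exploration rounds. With one context, all payments can be settled after $\widetilde O(\sqrt T)$ rounds, even if most producers have not yet been tried.

Third, we prove a lower bound that matches in all of $n,g,T,M,B$, up to logarithms (Theorem 3). It shows that the large fees are unavoidable. For zero fees, it gives the upfront-bid counterpart of the CFZ lower bound, including the dependence on $n$ and $g$.

## 2 Related Work

**Bandit learning and strategic allocation.** Our payments follow the single-parameter formula of Myerson (1981) and Archer and Tardos (2001). Babaioff, Sharma and Slivkins (2014) and Devanur and Kakade (2009) prove $T^{2/3}$ lower bounds for deterministic mechanisms that are truthful for every reward realization. Kandasamy et al. (2023) prove one for learning the VCG outcome.

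Babaioff, Kleinberg and Slivkins (2015) obtain truthfulness in expectation and $\widetilde O(\sqrt T)$ regret by resampling bids. Wilkens and Sivan (2012) study the payment variability of such reductions, and Hu and Simchi-Levi (2026) treat adversarial rewards. The payments in these mechanisms depend on the whole bid-dependent run. Our elimination rule is a variant of the NewCB rule of Babaioff, Kleinberg and Slivkins, who also prove that UCB-type rules are monotone in expectation.

**Payments from bid-independent evidence.** The closest work is CFZ, whose model we adopt. The idea of treating expected payments as polynomials in the unknown means is due to Babaioff, Sharma and Slivkins (2014). They estimate these polynomials by occasionally devoting the entire horizon to exploration, so a payment may use $T$ observations. We borrow their rare exploration run, but use it to correct quantities. Our payments never use more than $M$ observations.

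**Polynomial approximation.** Conjunctions have approximations of square-root degree (Nisan and Szegedy 1994; Buhrman et al. 1999). Tradeoffs between degree and coefficient size are known for OR (Servedio, Tan and Thaler 2012) and for symmetric functions (Bogdanov et al. 2019). Lemmas 1 and 2 are coin-tossing versions of the Chebyshev truncation in the latter paper. Polynomial debiasing is also standard in nonsmooth estimation (Cai and Low 2011).

Lemma 6(a) is a coin-tossing counterpart of the OR-composition theorem of Ben-David et al. (2018), applied to majority. Lemma 6(b) also tracks the magnitude of the estimator, and we have not found it in this literature. Its proof uses the position law of the continuous-time quantum walk (see Konno 2005) as a prior.

## 3 Model and Full-Information Benchmark

There are $n\ge2$ producers, $g$ contexts and $T\ge2ng$ rounds. Producer $i$ has a private cost $k_i\in[0,1]$ per selection and submits one bid $b_i\in[0,1]$ before round 1. In round $t$ the platform sees a context $c_t$ and selects $i_t\in[n]\cup\{\emptyset\}$. Selecting $i$ reveals an outcome in $[0,1]$ whose conditional mean, given the past, is an unknown number $\mu_{i,c_t}$. A producer's utility is its total payment minus its total cost.

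Contexts are exogenous, so we condition on the context sequence, which the platform sees one round at a time. Ties are broken by a fixed priority order. Logarithms are natural, and tildes hide powers of $\log T$.

The first $M\le T/2$ rounds form the *exploration phase*. Its selections may be randomized and may adapt to outcomes, but they cannot depend on bids. Each selection pays $1$. Let $H_M$ be the exploration history, including the random seed.

**Assumption 1 (Coverage).** Every context occurs at least $m:=\lfloor c_{\rm cov}M/g\rfloor\ge1$ times during exploration, where $c_{\rm cov}\in(0,1]$ is a fixed constant.

We call such context sequences *covered*. The coverage assumption of CFZ implies this property with high probability. Implicit constants may depend on $c_{\rm cov}$.

**Definition 1 (Frozen mechanism).** A mechanism is *$(M,B)$-frozen* if its payments to producer $i$ after exploration consist of:

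- a unit price $q_i(c;b,H_M)\in[0,1]$ for each selection in context $c$; and
- a one-time fee $F_i\in[-B,B]$, determined by $b$, $H_M$ and the context sequence.

For $B=\infty$ we require only that fees be integrable. Allocation after round $M$ is unrestricted.

Both ETC and F-UCB are $(M,0)$-frozen.

**Definition 2 (Approximate truthfulness).** A mechanism is *$\epsilon$-truthful* if, on every covered sequence and for all outcome laws, $i$, $k_i$ and $b_{-i}$, no bid raises producer $i$'s expected utility by more than $\epsilon$ over bidding $k_i$. It is *exactly truthful* if $\epsilon=0$.

This is Definition 1 of CFZ, required at every instance. Expectations are over outcomes and the mechanism's randomness.

### 3.1 Full-Information Benchmark

Producer $i$ has surplus $S_i(c)=\mu_{i,c}-k_i$ in context $c$, and $S_\emptyset(c)=0$. Welfare regret is
$$\mathrm{Reg}(T)=\sum_{t=1}^T\Big[\max_aS_a(c_t)-S_{i_t}(c_t)\Big].$$
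We write $R$ for the supremum of $\mathbb E[\mathrm{Reg}(T)]$ under truthful bidding, over outcome laws, costs and covered sequences. Our bounds are stated in terms of
$$\kappa=\min\{m,\log(B+T)\},\qquad \mathcal V(M,B)=M+\sqrt{ngT}+T\min\Big\{1,\sqrt{\frac{n}{m\kappa}}\Big\}.$$

## 4 Frozen-Payment UCB with a Fee

Consider F-UCB with uniformly random exploration. After round $M$ it selects the maximizer of
$$\widehat\mu_{i,c}+\sqrt{\frac{C\log(2Tng)}{N_{i,c}\vee1}}-b_i,$$
with outside score $0$. Here $N_{i,c}$ and $\widehat\mu_{i,c}$ are the current sample count and sample mean. Its unit price is the critical bid computed from the exploration means, clipped to $[0,1]$. CFZ show that its regret is $\widetilde O(M+\sqrt{ngT})$.

The expected payment that would make this allocation truthful is a polynomial of degree up to $T$. The next lemma shows that most of its coefficients are negligible. Let $\tau_d$ be the shifted Chebyshev polynomial defined by $\tau_d(\sin^2(\phi/2))=\cos d\phi$.

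**Lemma 1 (Coefficient decay).** Suppose an adaptive randomized procedure tosses coins of biases $x_1,\dots,x_n$ at most $N$ times in total and outputs a number in $[-A,A]$. Its expected output has the form
$$\sum_{d\in\{0,\dots,N\}^n}a_d\prod_j\tau_{d_j}(x_j),\qquad |a_d|\le2^nA\,e^{-|d|^2/(2N)},$$
where $|d|=\sum_jd_j$.

**Theorem 1 (F-UCB with a fee).** Suppose outcomes are independent Bernoulli variables, Assumption 1 holds, and no context occurs more than $T_{\max}$ times. There are frozen fees under which F-UCB, with its allocation and unit prices unchanged, has deviation gain at most
$$4T(2T+2)^n\exp\Big(-\frac{m^2}{2T_{\max}}\Big).$$
In particular, if $T_{\max}=O(T/g)$, then $M=O(\sqrt{ngT\log T})$ suffices for deviation gain $1/T$.

## 5 Frozen-Fee Elimination

We now remove the remaining incentive error, shorten exploration by a factor $\sqrt n$, and control the fees.

The mechanism replaces each outcome $Y$ by a random bit of mean $Y$. Given the past, a bit from producer $i$ in context $c$ is Bernoulli$(\mu_{i,c})$. We may therefore treat each producer–context pair as a coin with a pre-drawn list of independent tosses. Set
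$$\ell=\lceil100\log T\rceil,\qquad N=\Big\lfloor\frac{m\kappa}{48n\ell^3}\Big\rfloor.$$
The construction assumes $N\ge1$ and $\kappa\ge12\ell^2$. The other cases are simpler and are treated in the proof of Theorem 2.

### 5.1 Matching Expectations with Fewer Samples

After a tiny perturbation, a bounded statistic of many tosses has exactly the same mean as a large statistic of few tosses.

**Lemma 2 (One coin).** Let $s\ge1$, let $f:\{0,1\}^s\to[0,1]$, and let $r\ge\sqrt{s\ell}$ be an integer. There are a function $f^{\rm short}$ of $r$ tosses and a function $f^{\rm long}$ of $4s$ tosses whose means agree at every bias, with
$$|f^{\rm short}|\le12r^2e^{s\ell/r},\qquad |f^{\rm long}-f|\le18s^2e^{-\ell/4}.$$
In the second bound, $f$ is evaluated on the first $s$ tosses.

A *conjunction of length $s$* is a product $G=\prod_{j=1}^nf_j$, where $f_j$ is a $\{0,1\}$-valued function of the first $s$ tosses of coin $j$.

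**Lemma 3 (Conjunctions).** There is a random schedule of at most $m$ tosses of $n$ coins, drawn in advance, with the following property. For every conjunction $G$ of length $s\le\min\{N,T\}$, there are a statistic $G^{\rm short}$ of the schedule and its outcomes, and a statistic $G^{\rm long}$ of $4s$ tosses of each coin, such that
$$\mathbb E\,G^{\rm short}=\mathbb E\,G^{\rm long}\ \text{ for all biases},\qquad |G^{\rm short}|\le e^{\kappa/2},\qquad |G^{\rm long}-G|\le T^{-6}.$$

### 5.2 Allocation Rule

Rounds $M+1,\dots,T-n$ form the *main phase*, in which each context is treated separately. Split its occurrences into consecutive blocks $s=0,1,\dots$ of $4n$ rounds. Producers *own* the rounds in cyclic order, so each owns four rounds of a complete block.

Producer $j$'s main-phase toss list defines nested intervals $I_j(s)=[\underline\mu_j(s),\overline\mu_j(s)]$, starting from $I_j(0)=[0,1]$. For $1\le s\le N$, intersect $I_j(s-1)$ with the closed interval of radius $\rho_s=\sqrt{2\log T/s}$ around the mean of the first $s$ tosses. If the intersection is empty, or if $s>N$, keep $I_j(s)=I_j(s-1)$.

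The *leader* of block $s$ maximizes $\underline\mu_j(s)-b_j$, with outside score $0$. Let $\lambda(s)$ be the maximum. Producer $j$ is *active* if $\overline\mu_j(s)-b_j\ge\lambda(s)$. The *elimination rule* gives a round to its owner if the owner is active, and to the leader otherwise. An active producer's first owned round in block $s$ reveals its toss $s+1$. Other outcomes are discarded.

**Lemma 4 (Elimination rule).** The rule can be run using only revealed tosses, and it has the following properties.

(a) The expected number $X_i(b)$ of selections of $i$ is nonincreasing in $b_i$.

(b) The indicator that $i$ is selected in a given round of block $s$ is a sum of at most $T^2$ conjunctions of length $\min\{s,N\}$.

(c) Its expected regret under truthful bids is $O(\sqrt{ngT\log T}+T\sqrt{\log T/N})$.

### 5.3 Exact Truthfulness and Regret

By Lemma 4(b), the number of selections of $i$ is a sum of at most $T^3$ conjunctions $G$, each in a single context. Summing over them, define
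$$\widehat X_i(b)=\sum_GG^{\rm short},\qquad D_i(b)=\sum_G\big(G^{\rm long}-G\big).$$
Lemma 3 gives
$$\mathbb E\widehat X_i(b)=X_i(b)+\mathbb E D_i(b),\qquad |D_i(b)|\le T^{-3}.\tag{1}$$

The statistic $\widehat X_i$ is computed from exploration data. The statistic $D_i$ can be computed after an *audit*, meaning a main phase that gives every round to its owner. Indeed, when an audit reaches block $s$ of a context, it already holds $4s$ tosses of each coin there.

A frozen fee cannot use audit data to correct the bias in (1). The mechanism instead changes the expected quantity to agree with the fee.

**Algorithm 1: Frozen-fee elimination**

1. In each context, run the schedule of Lemma 3 within its first $m$ exploration rounds. Select $\emptyset$ in unused rounds. If coverage fails, stop procuring after round $M$ and pay no fees.
2. Round each bid up to a multiple of $1/T$, obtaining $b^+$. With probability $1/T$, run an audit. Otherwise run the elimination rule on $b^+$.
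3. In round $T-n+i$, select $i$ with probability
$$\frac{2-b_i^+}{4}+\mathbf 1\{\text{audit}\}\,(T-1)D_i(b^+),$$
and select $\emptyset$ otherwise.
4. Set all unit prices to zero. With $o_i$ the number of main-phase rounds owned by $i$, define
$$\widehat Z_i(b)=\Big(1-\frac1T\Big)\widehat X_i(b^+)+\frac{o_i}{T}+\frac{2-b_i^+}{4}.$$
Pay the fee $F_i=b_i\widehat Z_i(b)+\int_{b_i}^1\widehat Z_i(z,b_{-i})\,dz$.

**Theorem 2 (Exactly truthful frozen payments).** For every $M$ as in Section 3 and every $B\in[0,\infty]$, there is an $(M,B)$-frozen mechanism that is exactly truthful, is individually rational in expectation, and satisfies
$$R=O\big(\mathcal V(M,B)\log^2T\big).$$
When $N\ge1$ and $\kappa\ge12\ell^2$, Algorithm 1 is such a mechanism. The incentive guarantees also hold on uncovered sequences.

## 6 Lower Bound and Matching Guarantees

The lower-bound instance of CFZ has one producer and one context, and it is easy when bids are upfront. Take a single exploration outcome as the unit price and run UCB on fresh data. The producer's expected utility after exploration then equals expected welfare, so its deviation gain is at most the regret, $\widetilde O(\sqrt T)$. The obstacle for upfront bids is the maximum over competitors in the critical price.

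We use the following instances. Contexts cycle through $1,\dots,g$ during exploration, and context $g$ fills the remaining $L=T-M$ rounds. Outcomes are independent Bernoulli variables. In context $g$, producer 1 has mean $3/4$ and producer $j\ge2$ has mean $x_j$. All other means are zero. When every rival bids $\beta\in[1/2,1]$, producer 1's full-information critical price is
$$q_\beta(x)=\tfrac34-\max_{j\ge2}(x_j-\beta)_+\in[\tfrac14,\tfrac34].$$

**Lemma 5 (Frozen payments estimate the critical price).** For every $\epsilon$-truthful $(M,B)$-frozen mechanism and every $\beta$, there is a statistic $P_\beta(H_M)$ with $|P_\beta|\le2B+T$ such that, uniformly in $x$,
$$|\mathbb E_xP_\beta-Lq_\beta(x)|=O\big((R+\epsilon+1)\log T\big).$$

The normalized difference $(q_{1/2+\gamma}-q_{1/2})/\gamma$ equals
$$\mathrm{OR}_\gamma(x):=\min\Big\{1,\ \frac1\gamma\max_j\big(x_j-\tfrac12\big)_+\Big\}.$$
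It remains to show that this function is hard to estimate with small bias.

**Lemma 6 (Low-bias estimation lower bound).** Let $0<\gamma\le1/4$. Suppose an adaptive randomized procedure tosses $n'\ge1$ coins at most $r$ times in total. Suppose its output $G$ is integrable and $|\mathbb E_xG-\mathrm{OR}_\gamma(x)|\le1/200$ for all $x\in[0,1]^{n'}$. Then, with universal constants:

(a) $\gamma=\Omega(\sqrt{n'}/r)$.

(b) If $|G|\le W$ with $W\ge3$, then $\gamma=\Omega\big(\sqrt{n'/(r\log W)}\big)$.

**Theorem 3 (Regret–incentive tradeoff for upfront bids).** Every $\epsilon$-truthful $(M,B)$-frozen mechanism satisfies
$$R=\Omega\big(M+\sqrt{ngT}\big)\qquad\text{and}\qquad R+\epsilon=\Omega\Big(\frac{\mathcal V(M,B)}{\log T}\Big).$$

The theorem allows unit prices to depend on a producer's own bid, and it does not assume individual rationality. Together with Theorem 2, it shows that the optimal value of $R+\epsilon$ is $\widetilde\Theta(\mathcal V(M,B))$.

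**Corollary 1 (Optimal regret under frozen payments).** Suppose $ng\le T^{1-\delta}$ for a fixed $\delta>0$.

(a) An exactly truthful $(M,B)$-frozen mechanism with regret $\widetilde O(\sqrt{ngT})$ exists if and only if
$$M=\widetilde\Omega(\sqrt{gT}),\qquad M=\widetilde O(\sqrt{ngT}),\qquad \log(B+T)=\widetilde\Omega(T/M).$$

(b) If $B\le T^{O(1)}$, then regret $\widetilde O(\sqrt{ngT})$ forces $\epsilon=\widetilde\Omega((ng)^{1/4}T^{3/4})$, and exact truthfulness forces $R=\widetilde\Omega((ng)^{1/3}T^{2/3})$.

Thus ETC is optimal, up to logarithms, among exactly truthful frozen mechanisms with polynomial fees. Improving on it by a power of $T$ requires fees of size $\exp(T^{\Omega(1)})$.

## 7 Conclusion

When bids are upfront, freezing the payment evidence does not by itself create a conflict between truthfulness and optimal regret. With one context, $\widetilde\Theta(\sqrt T)$ observations are necessary and sufficient to price a $T$-round allocation with optimal regret. The conflict arises when payments must also be moderate, since optimal regret requires $M\log(B+T)$ to be of order at least $T$, up to logarithms. It remains open to remove the logarithmic gaps and to find the dependence on $g$ when contexts stay balanced throughout the horizon.

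# Appendix

## A Additional Discussion

### A.1 Scope of the Upper Bounds

Our fees can be negative and exponentially large, and the incentive guarantees rely on risk neutrality. The mechanisms identify the statistical limit of frozen pricing and are not proposed for deployment. They do not contradict the CFZ lower bound, which concerns reports chosen after $H_M$ is observed.

### A.2 Scope of the Lower Bound

Unit prices are kept in $[0,1]$, as in the mechanisms of CFZ. Without this restriction, freezing loses its force: at a huge unit price, one adaptive selection can act as a large adaptive payment.

The dependence on $g$ in the last term of $\mathcal V$ is a worst case over covered sequences. The hard sequence concentrates on one context after exploration. We do not claim that this dependence is tight for i.i.d. contexts.

## B Deferred Proofs

We use one standard identity twice. Suppose a producer's expected quantity $Z(b)$ is nonincreasing in its bid, and its expected payment is $bZ(b)+\int_b^1Z$. Then truthful utility at cost $k$ is $\int_k^1Z\ge0$, and bidding $b$ loses
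$$\int_k^b\big(Z(z)-Z(b)\big)\,dz\ge0.\tag{2}$$
Exploration utility is nonnegative and bid-independent, so we omit it from incentive comparisons. We write $\mathrm i$ for the imaginary unit.

**Proof of Lemma 1.** By averaging, assume the procedure is a deterministic decision tree. Its expected output $P(x)$ is a sum over leaves of the leaf's output times a product of factors $x_j$ or $1-x_j$.

Substitute $x_j=\sin^2(\phi_j/2)$. If $|\operatorname{Im}\phi_j|=y$, then $|x_j|+|1-x_j|=\cosh y$. When this holds for all $j$, induction on depth gives $|P|\le A\cosh^Ny\le Ae^{Ny^2/2}$.

Shift every contour by $-\mathrm iy$ in the integral for the Fourier coefficient at frequency $d$. The coefficient has modulus at most $Ae^{Ny^2/2-|d|y}$. Since $P$ is even in each $\phi_j$, $|a_d|$ is at most $2^n$ times this bound. Take $y=|d|/N$. ∎

**Proof of Theorem 1.** Fix $i$, $b_{-i}$ and a context $c$ that occurs $T_c$ times. F-UCB treats contexts separately. Let $X_c(b_i)$ and $Q_c(b_i)$ be the expected number of selections of $i$ in $c$ after exploration, and the expected unit-price payments for them.

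We first check that $X_c$ is nonincreasing. Fix $H_M$ and every producer's list of future outcomes, and continue the run indefinitely. An action's score depends only on how often it has been selected. Hence the sequence of selected actions other than $i$, with their scores, follows an order that does not depend on $b_i$.

Let $\sigma_s$ count the other selections that precede the $s$th selection of $i$, with $\sigma_0=0$. It is the least $\sigma\ge\sigma_{s-1}$ at which $i$'s $s$th score beats entry $\sigma+1$ of that order, or $\infty$ if there is none. By induction, $\sigma_s$ is nondecreasing in $b_i$. The $s$th selection occurs at step $s+\sigma_s$, so $X_c$ is nonincreasing.

By (2), a fee with expectation $\sum_cW_c$ would give exact truthfulness, where
$$W_c=b_iX_c(b_i)+\int_{b_i}^1X_c(z)\,dz-Q_c(b_i).$$
View $W_c$ as a polynomial in $(\mu_{j,c})_j$. By linearity, its coefficients obey Lemma 1 with $A=2T_c$ and $N=T_c$. There are at most $(T+1)^n$ of them. Deleting those with $|d|>m$ therefore changes $W_c$ by at most $2T_c(2T+2)^ne^{-m^2/(2T_c)}$ on $[0,1]^n$.

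The remaining polynomial has an unbiased estimator from exploration. For a monomial $\mu_{j_1,c}\cdots\mu_{j_e,c}$ with $e\le m$, use $\prod_{u\le e}n\mathbf 1\{i_{t_u}=j_u\}Y_{t_u}$. Here $t_u$ is the $u$th occurrence of $c$, and $Y_{t_u}$ is its outcome.

Let the fee be the sum of these estimators over contexts. At every bid, expected utility is within $2T(2T+2)^ne^{-m^2/(2T_{\max})}$ of that in an exactly truthful mechanism. The deviation gain is at most twice this amount. ∎

**Proof of Lemma 2.** We first construct, for $0\le d\le r$, an unbiased estimator $e_{d,r}$ of $\tau_d(x)$ from $r$ tosses with
$$|e_{d,r}|\le(2r+1)e^{d^2/r}.\tag{3}$$
Let $K_a$ be the coefficient of $z^a$ in $(1+z)^{r+d}(1-z)^{r-d}$. With $u=\cos(\phi/2)$, $v=\sin(\phi/2)$ and $x=v^2$,
$$\tau_d(x)=\operatorname{Re}\big[(u+\mathrm iv)^{r+d}(u-\mathrm iv)^{r-d}\big]=\sum_{j=0}^r(-1)^jK_{2j}\,x^j(1-x)^{r-j}.$$
So it is unbiased to output $(-1)^jK_{2j}/\binom rj$ on seeing $j$ heads.

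The number $K_a$ is the value of the $a$th elementary symmetric polynomial at any point of $\{\pm1\}^{2r}$ with $r-d$ minus signs. That polynomial has mean square $\binom{2r}a$ on the cube. Hence
$$4^{-r}\binom{2r}{r-d}K_{2j}^2\le\binom{2r}{2j}=\sum_a\binom ra\binom r{2j-a}\le(r+1)\binom rj^2,$$
where the last step uses log-concavity. The standard binomial estimate and $\mathrm{KL}\le\chi^2$ give
$$4^{-r}\binom{2r}{r-d}\ge\frac{\exp\big(-2r\,\mathrm{KL}(\frac12-\frac d{2r}\,\|\,\frac12)\big)}{2r+1}\ge\frac{e^{-2d^2/r}}{2r+1}.$$
Together these prove (3).

By Lemma 1, $\mathbb E_xf=\sum_{d\le s}a_d\tau_d(x)$ with $|a_d|\le2e^{-d^2/(2s)}$. Put $a_d=0$ for $d>s$, and define
$$f^{\rm short}=\sum_{d\le\sqrt{s\ell}}a_de_{d,r},\qquad f^{\rm long}=f-\sum_{\sqrt{s\ell}<d\le s}a_de_{d,4s}.$$
Their means agree. By (3), $|f^{\rm short}|\le2(r+1)(2r+1)e^{s\ell/r}\le12r^2e^{s\ell/r}$. The second sum has at most $s$ terms, each of modulus at most $2(8s+1)e^{-d^2/(4s)}\le18se^{-\ell/4}$. ∎

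**Proof of Lemma 3.** Put $w=\kappa/(12\ell^2)\ge1$, so that $N\le mw/(4n\ell)$. Choose integers $h\ge\sqrt n\,\ell$ and $r\ge1$ with $hr\le m$ as follows.

- If $w\le\sqrt n$, take $h=\lceil n\ell/w\rceil\le2n\ell/w$ and $r=N$.
- If $w>\sqrt n$, take $h=\lceil\sqrt n\,\ell\rceil\le2\sqrt n\,\ell$ and $r=\lfloor m/h\rfloor$.

In the second case, $m\ge12\ell^2w\ge h$, so $r\ge m/(4\sqrt n\,\ell)$. It follows that
$$N\ell\le\frac{m^2}{48n\ell^2}\le r^2,\qquad \frac{N\ell}r\le\frac{w\ell}{\sqrt n}.\tag{4}$$
The schedule draws $J_1,\dots,J_h$ independently and uniformly from $[n]$, and tosses each distinct listed coin $r$ times.

*Approximating the product.* For $\xi\in\{0,1\}^n$, reading a uniformly random coordinate is a coin toss of bias $\bar\xi=\frac1n\sum_j\xi_j$. Apply Lemma 2 to the product of $n\ell$ such tosses, with $h$ tosses for the short statistic. This gives $a:\{0,1\}^h\to\mathbb R$ with
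$$|a|\le12h^2e^{n\ell^2/h}\le e^{2w\ell},$$
since $12h^2\le12T^2\le e^\ell$ and $n\ell^2/h\le w\ell$ in both cases.

Let $a_J$ be the multilinear extension of $\xi\mapsto a(\xi_{J_1},\dots,\xi_{J_h})$, and let $A=\mathbb E_Ja_J$. Since $|\bar\xi^{\,n\ell}-\prod_j\xi_j|\le e^{-\ell}$ and $T\ge4$, we have
$$\Big|A(\xi)-\prod_j\xi_j\Big|\le18(n\ell)^2e^{-\ell/4}+e^{-\ell}\le T^{-7}\quad\text{on }\{0,1\}^n.\tag{5}$$

*Replacing the factors.* If $w\le\sqrt n$ or $s=0$, put $f_j^{\rm short}=f_j^{\rm long}=f_j$. Otherwise obtain them from Lemma 2, which applies by (4). In either case, $|f_j^{\rm long}-f_j|\le T^{-10}$. Define
$$G^{\rm short}=a_J\big((f_j^{\rm short})_j\big),\qquad G^{\rm long}=A\big((f_j^{\rm long})_j\big).$$
The first uses only scheduled coins. By multilinearity and independence across coins, both have mean $A\big((\mathbb Ef_j^{\rm long})_j\big)$.

*Bounds.* A multilinear polynomial satisfies
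$$p(z)=\sum_\sigma p(\sigma)\prod_jz_j^{\sigma_j}(1-z_j)^{1-\sigma_j},\tag{6}$$
where $\sigma$ ranges over Boolean assignments to its variables. Since $|A|\le2$ on the cube, (6) shows that moving each coordinate of a Boolean point by at most $T^{-10}$ changes $A$ by at most $2((1+2T^{-10})^n-1)\le T^{-7}$. With (5), this gives $|G^{\rm long}-G|\le T^{-6}$.

If $w\le\sqrt n$ or $s=0$, the inputs of $a_J$ are Boolean, so $|G^{\rm short}|\le e^{2w\ell}\le e^{\kappa/2}$. Otherwise (4) gives
$$1+2|f_j^{\rm short}|\le25r^2e^{w\ell/\sqrt n}\le e^{2w\ell/\sqrt n}.$$
The polynomial $a_J$ has at most $2\sqrt n\,\ell$ variables, so (6) yields $\log|G^{\rm short}|\le2w\ell+4w\ell^2\le6w\ell^2=\kappa/2$. ∎

**Proof of Lemma 4.** The intervals are nested and nonempty, so $\lambda(s)$ is nondecreasing and $\overline\mu_j(s)$ is nonincreasing. An inactive producer therefore stays inactive and never again attains $\lambda$. Its later tosses affect no decision, so the rule needs only revealed tosses.

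In a round owned by $i$, producer $i$ is selected exactly when
$$\overline\mu_i-b_i\ge0\quad\text{and}\quad\overline\mu_i-b_i\ge\underline\mu_j-b_j\ \text{ for all }j\ne i.$$
In a round owned by $o\ne i$, it is selected exactly when $\underline\mu_i-b_i>\overline\mu_o-b_o$ and $\underline\mu_i-b_i$ beats $0$ and every other $\underline\mu_j-b_j$ under the priority order.

For fixed toss lists, the intervals do not depend on bids. Both conditions become harder to meet as $b_i$ rises, which proves (a).

Once the value of the relevant endpoint of $I_i(s)$ is specified, each condition is a conjunction of one event per coin. The endpoint has at most $1+\sum_{u=1}^s(u+1)\le(s+1)^2\le T^2$ possible values. Summing over them proves (b).

By Hoeffding's inequality and a union bound, with probability at least $1-2T^{-2}$, every sample mean of $s\le T$ tosses is within $\rho_s$ of its expectation. On this event, the intervals of block $s\ge1$ contain the true means and have length at most $2\rho$, where $\rho=\rho_{\min\{s,N\}}$. The optimal surplus is then at most $\lambda(s)+2\rho$, and the selected surplus is at least $\lambda(s)-2\rho$.

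A context with $T_c$ main-phase rounds therefore contributes regret
$$O\big(n+\sqrt{nT_c\log T}+T_c\sqrt{\log T/N}\big).$$
Summing over contexts, with Cauchy–Schwarz and $ng\le T$, proves (c). ∎

**Proof of Theorem 2.** If $N=0$, then $\mathcal V\log^2T=\Omega(T)$, and it suffices never to procure.

Suppose $N\ge1$ and $\kappa<12\ell^2$. Then $m\ge n$. Use ETC: explore cyclically within each context, then select the best frozen empirical score and pay the clipped critical bid. CFZ (Theorem 2) show that this is exactly truthful and individually rational. Each pair is observed at least $m/(2n)$ times, so Hoeffding's inequality gives regret $O(M+T\sqrt{n\log T/m})=O(\mathcal V\log^2T)$.

In the remaining case, use Algorithm 1. On an uncovered sequence nothing depends on the bids, so assume coverage. By (1), the probabilities in Step 3 lie in $[0,1]$.

*The fees are frozen and bounded.* They depend only on bids, exploration data and contexts. Since $\kappa\ge12\ell^2$,
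$$|F_i|\le\sup_b|\widehat Z_i(b)|\le T^3e^{\kappa/2}+2\le e^\kappa-T\le B.$$

*Incentives.* The expected number of selections of $i$ after exploration is
$$Z_i(b)=\Big(1-\frac1T\Big)X_i(b^+)+\frac{o_i}T+\frac{2-b_i^+}4+\frac{T-1}T\,\mathbb ED_i(b^+).$$
By (1), this equals $\mathbb E\widehat Z_i(b)$. Hence $\mathbb EF_i=b_iZ_i(b)+\int_{b_i}^1Z_i(z,b_{-i})\,dz$.

When $b_i^+$ increases by $1/T$, the first term of $Z_i$ does not increase, by Lemma 4(a). The third term falls by $1/(4T)$, and the last changes by at most $2T^{-3}\le1/(4T)$. Thus $Z_i$ is nonincreasing in $b_i$. Identity (2) gives exact truthfulness and individual rationality in expectation.

*Regret.* Exploration costs at most $2M$, and the last $n$ rounds cost at most $2n$. The audit costs at most $2$ in expectation, and rounding the bids costs at most $1$. Add Lemma 4(c) and use $N\ge m\kappa/(96n\ell^3)$. ∎

**Proof of Lemma 5.** Let all rivals have cost and bid $\beta$, and write $q=q_\beta(x)$. Let $X(k)$ and $U(k)$ be producer 1's expected quantity and utility after exploration, including its fee, when it truthfully bids $k$. The regret bound gives
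$$(q-k)(L-X(k))\le R\quad(k<q),\qquad (k-q)X(k)\le R\quad(k>q).\tag{7}$$
For $k<k'$, the two incentive constraints give
$$(k'-k)X(k')-\epsilon\le U(k)-U(k')\le(k'-k)X(k)+\epsilon.\tag{8}$$

Partition $[0,1]$ at the points $q(1-2^{-a})$ and $q+(1-q)2^{-a}$, for $0\le a\le\lceil\log_2T\rceil$. Each cell $[k,k']$ not containing $q$ has length equal to its distance from $q$. By (7) and (8), $U(k)-U(k')$ is within $R+\epsilon$ of $L(k'-k)$ on cells left of $q$. It is within $R+\epsilon$ of zero on cells right of $q$. The middle cell has length at most $1/T$. Summing gives
$$|U(0)-U(1)-Lq|=O\big((R+\epsilon+1)\log T\big).$$

Let $F^0$ and $F^1$ be producer 1's fees at bids $0$ and $1$, and let $p^0$ be its unit price in context $g$ at bid $0$. Exploration is bid-independent, so all three can be evaluated on the same $H_M$. Define $P_\beta=F^0+Lp^0-F^1$.

By (7), $L-X(0)\le4R$ and $X(1)\le4R$. Since unit prices lie in $[0,1]$,
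$$|U(0)-\mathbb E[F^0+Lp^0]|\le4R,\qquad |U(1)-\mathbb EF^1|\le4R.$$
The claim follows. ∎

The proof of Lemma 6 draws the biases independently from one of two priors with a real parameter $\theta$.

- **Bessel prior.** Choose $\alpha\in(0,\pi/12]$ with $\sin2\alpha=2\gamma$, so that $\alpha\le2\gamma$. Draw $z\in\mathbb Z$ with probability $J_z(\theta)^2$, and use bias $\sin^2(\pi/4+\alpha z)=\frac12+\frac12\sin2\alpha z$. The Bessel functions are defined by $e^{\mathrm i\theta\sin p}=\sum_zJ_z(\theta)e^{\mathrm izp}$, so these probabilities sum to one by Parseval's identity.
- **Two-point prior**, for $|\theta|\le1$. Use bias $\frac12+\gamma$ with probability $\theta^2/8$, and bias $\frac12$ otherwise.

For a node $v$ of a decision tree, let $\Pi_\theta(v)$ be the probability of reaching it. Under the two-point prior this is a polynomial in $\theta$. Under the Bessel prior it extends to an entire function, since $|J_z(\theta)|\le|\theta/2|^{|z|}e^{|\operatorname{Im}\theta|}/|z|!$.

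**Lemma 7 (Growth at complex parameters).** Consider a decision tree of depth at most $r$. Let $\theta\in\mathbb C$ and $y=\operatorname{Im}\theta$. Under the Bessel prior,
$$\sum_{\text{leaves }v}|\Pi_\theta(v)|\le\exp\big(r\min\{2\alpha|y|,\ \alpha^2(|y|+2y^2)\}\big).$$
Under the two-point prior, for $|\theta|\le2$, the sum is at most $\exp(22r\gamma^2|\theta|^2)$.

**Proof.** *Bessel prior.* For $z\in\mathbb Z^{n'}$, define $K_v(z)$ as a product along the path to $v$. Each head of coin $j$ contributes $\sin(\pi/4+\alpha z_j)$, and each tail contributes $\cos(\pi/4+\alpha z_j)$. Define
$$\psi_v(p)=\sum_zK_v(z)\prod_jJ_{z_j}(\theta)\,e^{\mathrm iz\cdot p}.$$
At the root this is $\psi(p)=\exp(\mathrm i\theta\sum_j\sin p_j)$. Integrating against uniform probability measure on the torus gives
$$\Pi_\theta(v)=\sum_zK_v(z)^2\prod_jJ_{z_j}(\theta)^2=\int\psi_v(p)\psi_v(-p)\,dp.$$
Since $\psi(p)\psi(-p)=1$, Cauchy–Schwarz yields
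$$|\Pi_\theta(v)|\le\mathcal N(v):=\int|\psi_v/\psi|^2\,dp.$$
At the root, $\mathcal N=1$.

Suppose $v$ tosses coin $j$ and has children $v_0,v_1$. Up to factors of modulus one, $\psi_{v_0}$ and $\psi_{v_1}$ are
$$\tfrac12\big(e^{\mathrm i\pi/4}\psi_v(p+\alpha e_j)\pm e^{-\mathrm i\pi/4}\psi_v(p-\alpha e_j)\big),$$
where $e_j$ is the $j$th unit vector. By the parallelogram law, their squared moduli sum to $\frac12\sum_\pm|\psi_v(p\pm\alpha e_j)|^2$. Using $|\psi|^{-2}=\exp(2y\sum_j\sin p_j)$ and shifting variables,
$$\mathcal N(v_0)+\mathcal N(v_1)=\int|\psi_v/\psi|^2\cdot\frac12\sum_\pm e^{2y(\sin(p_j\pm\alpha)-\sin p_j)}\,dp.$$
The last factor is at most $e^{2\alpha|y|}$. It also equals
$$e^{2y(\cos\alpha-1)\sin p_j}\cosh(2y\sin\alpha\cos p_j)\le e^{\alpha^2(|y|+2y^2)}.$$
Induction on depth proves the first bound.

*Two-point prior.* Put $\omega=\theta^2/8$, so that $|\omega|\le1/2$. Run the tree with fair coins. Let $\Lambda_j$ be coin $j$'s running likelihood ratio of bias $\frac12+\gamma$ against bias $\frac12$. Each toss multiplies one such ratio by $1\pm2\gamma$ with equal probabilities, and
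$$\sum_v|\Pi_\theta(v)|=\mathbb E\prod_j|1+\omega(\Lambda_j-1)|.$$
For $\Lambda>0$, define
$$\Gamma(\Lambda)=1+(\operatorname{Re}\omega)(\Lambda-1)+4|\omega|\frac{(\Lambda-1)^2}{\Lambda+1}.$$
Every complex $u$ satisfies $|1+u|\le1+\operatorname{Re}u+\min\{|u|^2/2,\,2|u|\}$. Using the first alternative for $\Lambda\le3$ and the second for $\Lambda>3$ gives $|1+\omega(\Lambda-1)|\le\Gamma(\Lambda)$.

Also $\Gamma\ge1/2$. For $\Lambda\le2$ the linear term has modulus at most $1/2$, and for $\Lambda>2$ the last term dominates it.

Now $(\Lambda-1)^2/(\Lambda+1)=\Lambda-3+4/(\Lambda+1)$. With $t=2\gamma\Lambda/(\Lambda+1)\le2\gamma\le1/2$, one toss increases $\Gamma$ in expectation by
$$\frac{16|\omega|}{\Lambda+1}\cdot\frac{t^2}{1-t^2}\le88|\omega|\gamma^2\le22\gamma^2|\theta|^2\,\Gamma(\Lambda).$$
Thus $\mathbb E\prod_j\Gamma(\Lambda_j)$ starts at $1$ and grows by a factor of at most $1+22\gamma^2|\theta|^2$ per toss. ∎

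**Proof of Lemma 6.** Let $\Phi(\theta)$ be the mean of $G$ under either prior. For real $\theta$ in the prior's range, $|\Phi(\theta)|\le1+1/200$.

At $\theta=0$, both priors are concentrated at $1/2$. For $0\le\theta\le1$, both give mass at least $\theta^2/8$ to $\frac12+\gamma$. For the Bessel prior this follows from $J_1(\theta)\ge\theta/2-\theta^3/16$. Hence, with $\theta_1=1/\sqrt{n'}$,
$$\Phi(\theta_1)-\Phi(0)\ge1-e^{-1/8}-\tfrac1{100}>\tfrac1{10}.\tag{9}$$

Conditional on its seed, the procedure is a decision tree. Let $W_0$ be the expectation over the seed of the largest absolute leaf output. It is at most $2^r$ times the mean of $|G|$ under fair coins, so it is finite. By dominated convergence, $\Phi$ is analytic and is bounded by $W_0$ times the bounds of Lemma 7.

(a) Under the Bessel prior, $\Phi$ is entire of exponential type at most $2r\alpha$. Bernstein's inequality (Boas 1954, Chapter 11) states that a function of type $\sigma$ that is bounded by $A$ on $\mathbb R$ has derivative bounded by $\sigma A$ there. So $|\Phi'|\le4r\alpha\le8r\gamma$ on $\mathbb R$, and (9) gives $\gamma\ge\sqrt{n'}/(80r)$.

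(b) Put $D=\lceil10\log W\rceil$ and $\theta_0=100D\theta_1$. Use the Bessel prior if $\theta_0\ge1$, and the two-point prior otherwise. In both cases, Lemma 7 gives
$$|\Phi(\theta)|\le W\exp(88r\gamma^2\theta_0^2)\qquad\text{for complex }|\theta|\le2\theta_0.$$

Suppose $88r\gamma^2\theta_0^2\le\log W$. By Cauchy's estimates, the degree-$D$ Taylor polynomial $Q$ of $\Phi$ has error at most $W^22^{-D}\le1/100$ on $[-\theta_0,\theta_0]$. In particular, $|Q|\le2$ there. Bernstein's inequality for polynomials gives
$$|Q'(\theta)|\le\frac{2D}{\sqrt{\theta_0^2-\theta^2}}\le\frac{3D}{\theta_0}\qquad(|\theta|\le\theta_0/2).$$
Thus $\Phi(\theta_1)-\Phi(0)\le3/100+2/100$, contradicting (9).

Therefore $88r\gamma^2\theta_0^2>\log W$. Since $\theta_0\le1100\log W/\sqrt{n'}$, this proves (b). ∎

**Proof of Theorem 3.** First use the exploration argument of CFZ. Let all outcomes equal $1/2$, and let the costs be either all $0$ or all $1$. Exploration has the same law in both instances, and every decision loses $1/2$ in one of them. Hence $R\ge M/4$.

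Next, Auer et al. (2002, proof of Theorem 5.1) give a prior on $n$-armed Bernoulli instances under which every algorithm has expected regret $\Omega(\sqrt{nT'})$ in $T'\ge n$ rounds. Use zero costs, cyclic contexts throughout, and an independent draw for each context, with $T'=\lfloor T/g\rfloor$. The outside option is dominated and uninformative. Summing over contexts gives $R=\Omega(\sqrt{ngT})$.

For the last term of $\mathcal V$, use the instances of Section 6. For a small constant $\zeta\le1/4$, set
$$\gamma=\zeta\min\Big\{1,\sqrt{\frac n{m\kappa}}\Big\},\qquad G=\frac{P_{1/2+\gamma}-P_{1/2}}{L\gamma}.$$
Only the rivals' outcomes in context $g$ depend on $x$. Thus $G$ is computed from at most $r=\lfloor M/g\rfloor=O(m)$ tosses of $n'=n-1\ge n/2$ coins.

Since $\gamma\ge\zeta/T$ and $L\ge T/2$, we have $|G|\le W:=8(B+T)/\zeta$. For finite $B$,
$$\log W\le2\log(8/\zeta)\log(B+T).$$

Choose $\zeta$ so small that $\gamma$ violates the conclusion of Lemma 6(a) when $\kappa=m$, and that of Lemma 6(b) when $\kappa=\log(B+T)$. This is possible because $\zeta\sqrt{\log(8/\zeta)}\to0$ as $\zeta\to0$. Then $|\mathbb E_xG-\mathrm{OR}_\gamma(x)|>1/200$ for some $x$.

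Lemma 5 bounds this bias by $O\big((R+\epsilon+1)\log T/(T\gamma)\big)$. Hence $R+\epsilon+1=\Omega(T\gamma/\log T)$. The additive $1$ is absorbed because $R\ge1/4$. Combining the three bounds proves the theorem. ∎

**Proof of Corollary 1.** (a) By Theorems 2 and 3, such a mechanism exists exactly when $\mathcal V=\widetilde O(\sqrt{ngT})$. Since $ng\le T^{1-\delta}$ and $m=\Theta(M/g)$, this is equivalent to $M=\widetilde O(\sqrt{ngT})$ and $M\kappa=\widetilde\Omega(T)$. Expanding the minimum in $\kappa$ gives the stated conditions.

(b) Here $\kappa=O(\log T)$, so
$$R+\epsilon=\widetilde\Omega\Big(M+\min\big\{T,\ T\sqrt{ng/M}\big\}\Big).$$
For $\epsilon=0$, minimizing over $M$ gives $R=\widetilde\Omega((ng)^{1/3}T^{2/3})$.

If $R=\widetilde O(\sqrt{ngT})$, then $M\le4R$ gives $R+\epsilon=\widetilde\Omega((ng)^{1/4}T^{3/4})$. This exceeds $R$ by a power of $T$, so the bound holds for $\epsilon$ alone. ∎
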